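# Sharp Worst-Case Limits on Distribution Preservation in FFT-based Gradient Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

FFT-based sparsification shortens the messages of distributed training by dropping the fraction θ of a gradient's Fourier coefficients that are smallest in modulus. Wang et al. observed that the result keeps the histogram of the gradient. We determine exactly how much of this can be guaranteed from the histogram alone. We work with fixed θ, length tending to infinity, histograms converging in the 2-Wasserstein distance, and no quantization.

A pair of finite-variance random variables (X, Y) is the limiting joint histogram of an input and its sparsification if and only if X − Y has mean zero, is orthogonal to Y, and has second moment at most θ·Var X. Every such pair is reached by reordering any gradients whose histograms tend to X. Thus the elementary bounds on error and on histogram distortion are attained for every input histogram. At θ = 0.85, a suitably ordered Gaussian gradient is sparsified into a multiple of its own sign vector.

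The proof shows that, for centered vector-valued signals, the discrete Fourier transform can pair any two real histograms of equal covariance, up to one phase per frequency. The orderings are adversarial, and we give no rate of convergence.

## 1 Introduction

In data-parallel training, workers exchange gradients at every step, and lossy compression reduces the cost of this exchange. Direct Top-k sends the largest coordinates. Wang et al. [1] instead flatten the gradient into a vector, apply the FFT, and send the largest frequencies. Their main argument for this choice is distributional. In their experiments, Top-k removes the central peak of the histogram and quantizers collapse it into clusters, while FFT sparsification leaves it nearly intact with 85% of the frequencies gone.

It is natural to seek a theorem behind this observation. Gradient histograms are bell-shaped, and for direct Top-k a shape condition improves the bound on the relative squared error from θ to θ² [2]. For FFT sparsification, three elementary facts are available. If X describes the input values and Y the output values, then in the limit

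$$
\mathbb E(X-Y)=0,\qquad \mathbb E\,Y(X-Y)=0,\qquad \mathbb E(X-Y)^2\le\theta\operatorname{Var}X. \tag{1}
$$

In this paper, we show that no assumption on the limiting histogram adds anything to (1). Every joint law that satisfies (1) occurs, and one can produce it by changing only the order in which the gradient is flattened. The behavior measured in [1] is therefore a property of how the entries are arranged, and cannot be derived from their distribution.

The main tool is a statement about the Fourier transform itself. A recent series of preprints [3, 4, 5] constructed ±1 sequences of every large length with asymptotically flat spectrum. We extend the mean-square form of that result from signs and flat spectra to arbitrary histograms on both sides, and from one signal to several at once. The extension to several signals is what lets us prescribe the retained part and the dropped part together.

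Our contributions are as follows. All are limits as the length grows, for histograms of finite variance.

- We prove that any two centered laws on $\mathbb R^r$ with equal covariance are the histograms of a signal and, up to one phase per frequency, of its Fourier transform (Theorem 3.6).
- We prove that (1) characterizes the joint histograms of input and output (Theorem 3.8).
- We deduce that every centered input histogram admits every continuous convex error curve with the right endpoints. Its worst-case squared error and squared histogram distortion both equal θ·Var X (Corollaries 4.1 and 4.2).
- For θ > 1/2 and $p$ centered, uncorrelated workers of equal variance, we show that the worst-case constant α in the convergence assumption of [1] lies between $\sqrt{p+1}/2$ and $(1+\sqrt p)/2$, whatever their joint histogram (Corollary 4.4).

## 2 Background and Motivation

For a function $x$ on a finite set, $\|x\|^2$ is the *average* of $|x|^2$, and $\operatorname{hist}(x)$ is the law of $x$ at a uniformly random point. A *reordering* of $x$ is its composition with a permutation. Write $e(t)=e^{2\pi it}$ and $\mathbb T=\mathbb R/\mathbb Z$. The Fourier transform on $\mathbb Z_n$ is

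$$
\hat x(\omega)=n^{-1/2}\sum_s x(s)\,e(-s\omega/n),
$$

taken componentwise for vector-valued $x$. It satisfies $\|\hat x\|=\|x\|$.

Fix $0<\theta<1$. For real $x$, the **sparsifier** $T_\theta$ keeps a set $\mathcal K=-\mathcal K$ of $(1-\theta)n+O(1)$ frequencies, zeroes the rest, and inverts the transform. No dropped coefficient is larger in modulus than a kept one. Our results hold for every way of breaking ties. We do not model the quantizer that [1] applies afterwards.

Let $\mathcal W$ be the 2-Wasserstein distance. We write $\operatorname{hist}(x_n)\to X$ for convergence in $\mathcal W$ to the law of $X$. This is weak convergence together with convergence of second moments. We use two standard facts [6].

- **(F1)** Under this convergence, averages converge for every function of at most quadratic growth that is almost surely continuous at $X$. Also, any $o(n)$ coordinates contribute $o(1)$ to $\|x_n\|^2$.
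- **(F2)** If $x$ and $x'$ have the same domain, $\mathcal W(\operatorname{hist}x,\operatorname{hist}x')$ is the least distance from $x'$ to a reordering of $x$.

A *cube* is a finite vector space $V$ over $\mathbb F_2$, with characters $\chi_a$, $a\in V$. The Walsh transform of $f=\sum_a c_a\chi_a$ is $\hat f(a)=|V|^{1/2}c_a$.

### 2.1 Challenges in Constructing Worst-Case Gradients

**Challenge I: generic transforms do not allow such examples.** Let $O$ be a Haar-random orthogonal matrix. For fixed $x,y\in\{\pm1\}^n$, the usual bound on spherical caps gives $\mathbb P(\|Ox-y\|\le1/5)\le5^{1-n}$. There are only $4^n$ pairs, so with probability tending to one, no sign vector has a nearly flat image. The construction must use the arithmetic of the Fourier transform.

**Challenge II: orthogonality must be upgraded to disjoint spectra.** The retained and dropped parts of a gradient occupy different frequencies, so they are orthogonal under every cyclic shift. Condition (1) gives orthogonality only at shift zero. It even allows both parts to be nonlinear functions of the same number, as when $Y$ is a rounding of $X$. Controlling the spectrum of a single sequence does not address this.

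## 3 Methodology

### 3.1 The Construction Framework

Let $\mathbf X$ and $\Xi$ be centered random vectors in $\mathbb R^r$ with the same finite covariance matrix $\Gamma$. We want a signal with histogram $\mathbf X$ whose spectrum has histogram $\Xi$, up to phases. The construction has four steps.

1. **Match.** Find functions on a cube with histograms close to $\mathbf X$ and $\Xi$, whose Walsh coefficients agree up to a permutation (Section 3.2).
2. **Embed.** Simulate the sequence "transform, permute, transform back" by one Walsh transform on a larger cube (Section 3.3).
3. **Transfer.** Map $\mathbb Z_n$ into that cube so that different characters get nearly flat spectra on disjoint sets (Section 3.4).
4. **Threshold.** Choose $\Xi$ so that the intended output occupies the largest frequencies (Section 3.5).

### 3.2 Matching two histograms in the Walsh domain

**Motivation**: the transform of a random signal is nearly Gaussian and remembers only the covariance [7].

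**Our approach**: we sample both laws independently and pair up the two sets of coefficients.

**Lemma 3.1.** *For every $\varepsilon>0$ there are a cube $V$, a permutation $\pi$ of $V^\circ=V\setminus\{0\}$, and vectors $c_a\in\mathbb R^r$ such that*

$$
f=\sum_{a\in V^\circ}c_a\chi_a,\qquad g=\sum_{a\in V^\circ}c_a\chi_{\pi(a)}
$$

*have histograms within $\varepsilon$ of $\mathbf X$ and $\Xi$, respectively.*

*Proof.* Let $f_d$ have independent values distributed as $\mathbf X$ on $V=\mathbb F_2^d$. By the law of large numbers, $\operatorname{hist}(f_d)\to\mathbf X$ in probability.

For distinct nonzero $a,b$, the pair $(\chi_a,\chi_b)$ takes each sign pattern on a quarter of $V$. Hence the law of $(\hat f_d(a),\hat f_d(b))$ does not depend on $a,b$. By the central limit theorem, it tends to that of two independent $N(0,\Gamma)$ vectors. So the average of a bounded continuous function over $\operatorname{hist}(\hat f_d)$ has the Gaussian limit in expectation, and its variance tends to zero. Parseval's identity handles the second moment. Thus $\operatorname{hist}(\hat f_d)\to N(0,\Gamma)$ in probability.

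Construct $g_d$ from $\Xi$ in the same way, and fix realizations along which all four limits hold. Subtract the means, which tend to zero. Both transforms now vanish at $0$, and their restrictions to $V^\circ$ have the same limiting histogram. By (F2), some permutation $\pi$ of $V^\circ$ gives $\|\hat f_d-\hat g_d\circ\pi\|\to0$. Take $f=f_d$ for large $d$, and define $g$ by $\hat g(\pi(a))=\hat f(a)$ and $\hat g(0)=0$. Then $\|g-g_d\|\to0$. ∎

### 3.3 Embedding the permutation in one transform

**Motivation**: Lemma 3.1 leads from $f$ to $g$ through two transforms and a nonlinear permutation. We need a single transform.

**Our approach**: we stack dilated copies of $f$ over a finite field. We place them so that copies sharing a frequency sit at positions that depend linearly on $\pi(a)$. The transform across the stack then evaluates $g$. This is possible because the dilations can be chosen with no short multiplicative relations.

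**Lemma 3.2.** *Let $f,g$ be as in Lemma 3.1, and let $\varepsilon>0$. There are a cube $U$, a function $F:U\to\mathbb R^r$, a nonempty set $A$ of nontrivial characters of $U$, and vectors $(\xi_\chi)_{\chi\in A}$ such that*

$$
\operatorname{hist}(F)=\operatorname{hist}(f),\qquad \operatorname{hist}(\xi)=\operatorname{hist}(g),\qquad \Big\|F-|A|^{-1/2}\sum_{\chi\in A}\xi_\chi\chi\Big\|\le\varepsilon .
$$

*Proof.* Let $V=\mathbb F_2^d$, and let $m\ge2$ be a large integer.

*The field.* The linear forms $\sum_i a_it_i$, $a\in V^\circ$, are distinct irreducibles of $\mathbb F_2[t_1,\dots,t_d]$. Their products with exponents $\tau\in\{0,\dots,m\}^{V^\circ}$ are therefore distinct nonzero polynomials. Over a large enough field $K=\mathbb F_q$ of characteristic two, some point of $K^d$ gives these polynomials distinct nonzero values. Evaluation at that point defines an injective $\mathbb F_2$-linear map $\Lambda:V\to K$.

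Put $N_a=\Lambda(a)$ and $P_a=\Lambda(\pi(a))$. Write $N^\tau=\prod_aN_a^{\tau_a}$, and define $P^\tau$ likewise. Both are injective functions of $\tau\in\{0,\dots,m\}^{V^\circ}$.

Let $\psi(t)=(-1)^{\operatorname{Tr}t}$ for $t\in K$. Define $j:K\to V$ by requiring $\chi_a(j(t))=\psi(\Lambda(a)t)$ for all $a$. The map $j$ is linear, and it is onto because $\Lambda$ is injective. So it sends the uniform law to the uniform law.

*Local coordinates.* Order $K^*$ uniformly at random. For $u\in K^*$, let $z(u)=uP^{\sigma(u)}$ be the first element of

$$
\{uP^\sigma:\sigma\in\{0,\dots,m-1\}^{V^\circ}\}.
$$

Call $b\in K^*$ *good* if $z(bP_a)$ is the same for all $a\in V^\circ$.

The set searched for $u=bP_a$ contains all $bP^\tau$ with $\tau\in\{1,\dots,m-1\}^{V^\circ}$. It is contained in the set of $bP^\tau$ with $\tau\in\{0,\dots,m\}^{V^\circ}$. If the first element of the larger set belongs to the smaller one, then $b$ is good. This has probability $\big(\frac{m-1}{m+1}\big)^{|V^\circ|}$. Fix an order for which the number $G$ of good elements is at least its expectation. Since $q>m$, we have $G/q\to1$ as $m\to\infty$.

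*The function.* Set $z(0)=0$ and $\sigma(0)=0$. Let $U=K\times K^K$, with points $(u,y)$, where $y=(y_z)_{z\in K}$. Define

$$
F(u,y)=f\big(j(N^{\sigma(u)}y_{z(u)})\big)=\sum_{a\in V^\circ}c_a\,\psi\big(N^{\sigma(u)}N_a\,y_{z(u)}\big).
$$

For each $u$, the argument of $f$ is uniform on $V$ when $y$ is uniform. Hence $\operatorname{hist}(F)=\operatorname{hist}(f)$.

*Its coefficients.* For $u\ne0$, the term indexed by $(u,a)$ involves the nontrivial character $y\mapsto\psi(N^\tau y_z)$. Here $z=z(u)$, and $\tau$ is $\sigma(u)$ with its $a$-th entry increased by one. This character determines $(z,\tau)$, and therefore determines $zP^{-\tau}=u/P_a$. Terms with $u=0$ involve only $y_0$, which no other term uses.

Now let $b$ be good. The terms $(bP_a,a)$ all have the same $z$. They also have the same $\tau$, because $P^\tau=z/b$. So they share one character $\eta_b(y)$, and no other term involves $\eta_b$. For $w\in K$, the coefficient of $\psi(wu)\eta_b(y)$ in $F$ is therefore

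$$
\frac1q\sum_{a}c_a\,\psi(wbP_a)=\frac1q\sum_ac_a\,\chi_{\pi(a)}(j(wb))=\frac1q\,g(j(wb)).
$$

Let $A$ consist of these $qG$ characters, with $\xi_\chi=g(j(wb))$. For each $b$, the point $j(wb)$ is uniform when $w$ is uniform. Hence $\operatorname{hist}(\xi)=\operatorname{hist}(g)$.

Put $H=|A|^{-1/2}\sum\xi_\chi\chi$. Then $\|H\|=\|g\|=\|f\|=\|F\|$ and $\langle F,H\rangle=\sqrt{G/q}\,\|g\|^2$. Thus

$$
\|F-H\|^2=2\|f\|^2\big(1-\sqrt{G/q}\big),
$$

which is at most $\varepsilon^2$ for large $m$. ∎

### 3.4 Transferring from the cube to the FFT

**Motivation**: the sparsifier acts on $\mathbb Z_n$, and we want examples at every large $n$.

**Our approach**: we lift the cube to a torus and move through the torus along parabolas. Each torus frequency then sweeps an arc of Fourier frequencies. This scheme is adapted from [3, 4, 5]. We apply it to many characters simultaneously.

The first lemma makes the energy of each torus frequency proportional to the length of its arc. The second packs the arcs, and is a form of [4, Lemma 3.1]. Both are proved in the appendix. An integer vector is *primitive* if its entries have greatest common divisor one.

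**Lemma 3.3.** *Let $A$ be a nonempty set of nontrivial characters of a cube $U$, and let $0<\delta<1/2$. There are a uniformly distributed measurable map $\Psi:\mathbb T^d\to U$, a vector $\gamma\in\mathbb Z^d$, a constant $C>0$, and polynomials*

$$
h_\chi(t)=\sum_{v\in S_\chi}b_v\,e(v\cdot t),\qquad \chi\in A,
$$

*with the following properties. The sets $S_\chi=-S_\chi$ are finite and pairwise disjoint, and each consists of at least four primitive vectors. Moreover,*

$$
|b_v|^2=|v\cdot\gamma|/C>0,\qquad \|\chi\circ\Psi-h_\chi\|_{L^2}\le\delta .
$$

**Lemma 3.4.** *Let $S=-S\subset\mathbb Z^d$ be a finite set of at least four primitive vectors. Let $\gamma\in\mathbb Z^d$ satisfy $\ell_v:=|v\cdot\gamma|>0$ on $S$, and put $L=\sum_{v\in S}\ell_v$. For every $\delta>0$ there are arbitrarily large integers $M,R$ with $(1-\delta)R\le ML\le R$, and vectors $\beta_1,\dots,\beta_M\in\mathbb Z^d$, such that the arcs*

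$$
I_{j,v}=\{(v\cdot\beta_j+y\,v\cdot\gamma)/R:0<y<1\}\subset\mathbb T\qquad(j\le M,\ v\in S)
$$

*are pairwise disjoint.*

**Lemma 3.5.** *Let $A$ and $U$ be as in Lemma 3.3, and let $\varepsilon>0$. For every sufficiently large $n$ there are a map $\Phi:\mathbb Z_n\to U$ and a partition $(B_\chi)_{\chi\in A}$ of $\mathbb Z_n$ such that:*

1. *every fiber of $\Phi$ has $(1\pm\varepsilon)n/|U|$ elements;*
2. *every $B_\chi$ has $(1\pm\varepsilon)n/|A|$ elements;*
3. *$\big\|\,|\widehat{\chi\circ\Phi}|-\sqrt{|A|}\,\mathbf 1_{B_\chi}\big\|\le\varepsilon$ for every $\chi\in A$.*

*Proof.* Take $\delta$ small. Constants in $O(\cdot)$ depend only on $|U|$, and $o(1)$ refers to $n\to\infty$ with all other data fixed. Apply Lemma 3.3, and then Lemma 3.4 to $S=\bigcup S_\chi$ with $M\ge\delta^{-3}$. With $L_\chi=\sum_{v\in S_\chi}\ell_v$, we have $L_\chi/C=\|h_\chi\|^2=1+O(\delta)$. Hence

$$
\frac{R}{MC}=|A|(1+O(\delta)),\qquad \frac{ML_\chi}{R}=\frac{1+O(\delta)}{|A|}. \tag{2}
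$$

Cut $\mathbb Z_n$ into $M$ blocks of length $n'=\lfloor n/M\rfloor$ and fewer than $M$ leftover positions. Choose independent uniform points $t_1,\dots,t_M\in\mathbb T^d$. At position $s\in\{0,\dots,n'-1\}$ of block $j$, set

$$
t=t_j+\frac1R\Big(s\beta_j+\frac{s^2}{2n'}\,\gamma\Big).
$$

At leftover positions set $t=t_1$. Let $\Phi=\Psi\circ t$.

At each position, $t$ is uniform on the torus. By Markov's inequality, with probability at least $1/2$,

$$
\sum_\chi\|\chi\circ\Phi-h_\chi\circ t\|^2\le2|A|\delta^2. \tag{3}
$$

The proportions of the $M$ blocks that $\Phi$ sends to a given $u\in U$ are independent, lie in $[0,1]$, and have mean $1/|U|$. By Chebyshev's inequality, their average is within $\delta$ of $1/|U|$ for all $u$, except with probability at most $|U|\delta<1/2$. Fix an outcome with both properties. This gives (1) of the lemma.

Up to $o(1)$ in norm, $h_\chi\circ t$ is a sum of quadratic waves, one for each block $j$ and each $v\in S_\chi$. Apply Lemma A.1(b) with $\beta=v\cdot\beta_j/R$ and $\kappa=v\cdot\gamma/R$. The transform of this wave is within $o(1)$ of a function supported on $\{\omega:\omega/n\in I_{j,v}\}$, with constant modulus

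$$
|b_v|\sqrt{R/(M\ell_v)}=\sqrt{R/(MC)}.
$$

Let $B_\chi$ be the union of these supports over $j\le M$ and $v\in S_\chi$. The arcs are disjoint, so $|\widehat{h_\chi\circ t}|$ is within $o(1)$ of $\sqrt{R/(MC)}\,\mathbf 1_{B_\chi}$. The density of $B_\chi$ is $ML_\chi/R+o(1)$.

By (2), only $O(\delta)n$ frequencies are unassigned. Add them to any one of the sets. Then (2) and (3) give the last two claims with errors $O(\sqrt\delta)$. ∎

### 3.5 Distribution Analysis

We now assemble the components.

**Theorem 3.6.** *Let $\mathbf X$ and $\Xi$ be centered random vectors in $\mathbb R^r$ with the same finite covariance matrix. Let $v_n:\mathbb Z_n\to\mathbb R^r$ satisfy $\operatorname{hist}(v_n)\to\mathbf X$. Then there are reorderings $x_n$ of $v_n$, functions $\xi_n:\mathbb Z_n\to\mathbb R^r$, and scalar functions $\varphi_n$ of modulus one such that*

$$
\operatorname{hist}(\xi_n)\to\Xi,\qquad \|\hat x_n-\varphi_n\xi_n\|\to0 .
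$$

*Proof.* Given $\varepsilon$, take $F$, $A$ and $(\xi_\chi)$ from Lemmas 3.1 and 3.2. Apply Lemma 3.5 with a much smaller tolerance $\varepsilon'$, and put $x=F\circ\Phi$. For $\omega\in B_\chi$, let $\xi(\omega)=\xi_\chi$, and let $\varphi(\omega)$ be the phase of $\widehat{\chi\circ\Phi}(\omega)$, or $1$ if that coefficient vanishes.

By the first two claims of Lemma 3.5, the histograms of $x$ and $\xi$ are within $2\varepsilon$ of $\mathbf X$ and $\Xi$ when $\varepsilon'$ is small. By the first claim and Lemma 3.2,

$$
\Big\|x-|A|^{-1/2}\sum_\chi\xi_\chi\,(\chi\circ\Phi)\Big\|\le\sqrt{1+\varepsilon'}\,\varepsilon .
$$

By the third claim, the transform of the normalized sum is within $\varepsilon'|A|^{-1/2}\sum_\chi|\xi_\chi|$ of $\varphi\xi$. So $\|\hat x-\varphi\xi\|\le2\varepsilon$ for small $\varepsilon'$.

This holds for every large $n$, so we may let $\varepsilon\to0$ slowly with $n$. By (F2), some reordering of $v_n$ is within $o(1)$ of $x$. The same is then true of their transforms. ∎

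Equality of the covariances is necessary, by Parseval's identity. To apply the theorem, we need that thresholding is stable at a gap.

**Lemma 3.7.** *Let $x_n$ and $\zeta_n$ be real, $|\varphi_n|=1$, and $\mu\in\mathbb R$. Suppose that $\|\widehat{x_n-\mu}-\varphi_n\zeta_n\|\to0$ and $\operatorname{hist}(\zeta_n)\to\zeta$. Suppose also that some $t>0$ satisfies $\mathbb P(|\zeta|>t)=1-\theta$ and $\mathbb P(|\zeta|<t)=\theta$. Then*

$$
\big\|\widehat{T_\theta x_n-\mu}-\varphi_n\zeta_n\mathbf 1_{\{|\zeta_n|>t\}}\big\|\to0 .
$$

*Proof.* Since $\mathbb P(|\zeta|=t)=0$, the sets $\{|\hat x_n|>t\}$ and $\{|\zeta_n|>t\}$ differ in $o(n)$ frequencies. Both have size $(1-\theta)n+o(n)$. The first either contains $\mathcal K$ or is contained in it. So $\mathcal K$ differs from $\{|\zeta_n|>t\}$ in $o(n)$ frequencies.

Every dropped coefficient satisfies

$$
|\hat x_n(\omega)|^2\le n\|x_n\|^2/|\mathcal K|=O(1). \tag{4}
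$$

By (F1), $\hat x_n(0)=\mu\sqrt n+o(\sqrt n)$. So frequency $0$ is eventually kept if $\mu\neq0$. For every $\mu$, it follows that $\widehat{T_\theta x_n-\mu}=\mathbf 1_{\mathcal K}\,\widehat{x_n-\mu}$ for large $n$. Now apply (F1) to the $o(n)$ exceptional frequencies. ∎

**Theorem 3.8.** *Fix $0<\theta<1$, and let $(X,Y)$ be real random variables of finite variance. The following are equivalent.*

- *(a) There are real vectors $x_n$, along some sequence of lengths tending to infinity, with $\operatorname{hist}(x_n,T_\theta x_n)\to(X,Y)$.*
- *(b) The pair $(X,Y)$ satisfies (1).*
- *(c) Every sequence $v_n\in\mathbb R^n$ with $\operatorname{hist}(v_n)\to X$ has reorderings $x_n$ with $\operatorname{hist}(x_n,T_\theta x_n)\to(X,Y)$.*

*Proof.* Sequences as in (c) exist, so (c) implies (a).

Assume (a), and put $z_n=x_n-T_\theta x_n$. The vectors $z_n$ and $T_\theta x_n$ have disjoint spectra, so they are orthogonal. By (4), the mean $n^{-1/2}\hat z_n(0)$ of $z_n$ tends to zero. The dropped nonzero frequencies are the $\theta n+O(1)$ smallest among all nonzero frequencies. Hence

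$$
\|z_n\|^2\le(\theta+o(1))\operatorname{Var}(\operatorname{hist}x_n)+O(1/n). \tag{5}
$$

Passing to the limit gives (b).

Assume (b). Put $Z=X-Y$ and $\mu=\mathbb EX=\mathbb EY$. Then $Y-\mu$ and $Z$ are centered and uncorrelated. Suppose first that $\mathbb EZ^2<\theta\operatorname{Var}X$. Since $\operatorname{Var}X=\operatorname{Var}Y+\mathbb EZ^2$, this says that

$$
\rho_1:=\sqrt{\operatorname{Var}Y/(1-\theta)}\;>\;\rho_2:=\sqrt{\mathbb EZ^2/\theta}.
$$

Let $\Xi$ equal $\pm(\rho_1,0)$ with probability $1-\theta$ and $\pm(0,\rho_2)$ with probability $\theta$, with a fair random sign. It has the same covariance as $(Y-\mu,Z)$.

Theorem 3.6 gives real vectors $y_n,z_n$ with $\operatorname{hist}(y_n,z_n)\to(Y-\mu,Z)$. Their transforms are within $o(1)$ of $\varphi_n\xi_n^1$ and $\varphi_n\xi_n^2$, where $\operatorname{hist}(\xi^1_n,\xi^2_n)\to\Xi$. By (F2), some reordering $x_n$ of $v_n$ is within $o(1)$ of $\mu+y_n+z_n$.

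Apply Lemma 3.7 with $\zeta_n=\xi_n^1+\xi_n^2$ and $\rho_2<t<\rho_1$. By (F1), $\|\zeta_n\mathbf 1_{\{|\zeta_n|>t\}}-\xi_n^1\|\to0$. Therefore $\|T_\theta x_n-\mu-y_n\|\to0$, which proves (c) in this case.

If $\mathbb EZ^2=\theta\operatorname{Var}X>0$, replace $Y$ by $X$ on an independent event of probability $\varepsilon$. The new pair has the same $X$ and satisfies (1) with strict inequality. It tends to $(X,Y)$ as $\varepsilon\to0$, so a diagonal argument gives (c).

Finally, if $\operatorname{Var}X=0$, then $Y=X$, and (5) shows that every ordering works. ∎

## 4 Evaluation

We evaluate the guarantees of [1] analytically against these theorems. No experiments are involved. In Sections 4.1 and 4.2, $v_n$ is any sequence of gradients whose histograms tend to a centered $X$ of variance $\sigma^2>0$.

### 4.1 Sharpness of the Guarantees

**Corollary 4.1.** *Let $\mathcal E$ be continuous, convex and nondecreasing on $[0,1]$, with $\mathcal E(0)=0$ and $\mathcal E(1)=\sigma^2$. There is one sequence of reorderings $x_n$ of $v_n$ such that $\|x_n-T_\theta x_n\|^2\to\mathcal E(\theta)$ for every $\theta\in(0,1)$.*

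*Proof.* Apply Theorem 3.6 with $\Xi=\pm\sqrt{\mathcal E'(u)}$, where $u$ is uniform on $[0,1]$ and the sign is fair. The quantile function of $|\hat x_n|$ then converges to $\sqrt{\mathcal E'}$ in $L^2$. The error is the integral of its square over $[0,\theta+o(1)]$. ∎

**Implication for the convergence analysis**: taking $\mathcal E(\theta)=\theta\sigma^2$ gives relative error $\sqrt\theta$, which is the maximum by (5). The proof of the descent lemma in [1] uses the bound $\|v-T_\theta v\|\le\theta\|v\|$. If θ denotes the dropped fraction, this bound must be weakened to $\sqrt\theta\,\|v\|$, whatever centered histogram is assumed. For direct Top-k, the stronger bound does hold under the shape condition of [2].

Let $Q_X$ denote the quantile function of $X$.

**Corollary 4.2.** *A centered law $\nu$ of variance $s^2$ is the limit of $\operatorname{hist}(T_\theta x_n)$ for some reorderings $x_n$ of $v_n$ if and only if*

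$$
(1-\theta)\sigma^2\le s^2\le\int_0^1Q_X\,Q_\nu .
$$

*Moreover, the largest possible limit of $\mathcal W(\operatorname{hist}x_n,\operatorname{hist}T_\theta x_n)^2$ is exactly $\theta\sigma^2$.*

*Proof.* If the output histograms converge to $\nu$, the joint histograms converge along a subsequence. So by Theorem 3.8, $\nu$ occurs exactly when some coupling with $X$ satisfies (1). For $Y$ with law $\nu$, condition (1) reads $\mathbb EXY=s^2$ and $\sigma^2-s^2\le\theta\sigma^2$. The values of $\mathbb EXY$ over all couplings form an interval that contains $0$ and has maximum $\int Q_XQ_\nu$. This proves the first claim.

The upper bound in the second claim follows from (5). To attain it, write $X=Q_X(u)$ with $u$ uniform. Define $Y$ by replacing $Q_X$ with its average on $(c,1-c)$. This is a conditional expectation, so both equalities in (1) hold. The error $\mathbb E(X-Y)^2$ varies continuously from $0$ at $c=1/2$ to $\sigma^2$ at $c=0$. Choose $c$ to make it $\theta\sigma^2$. Both variables are nondecreasing in $u$, so this coupling realizes the Wasserstein distance. ∎

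### 4.2 Algorithm Comparisons

The experiments of [1] distinguish FFT sparsification from Top-k and from quantizers by their output histograms. Under a suitable ordering, FFT sparsification reproduces such compressors coordinate by coordinate, in mean square.

**Corollary 4.3.** *Let $\mathcal Q:\mathbb R\to\mathbb R$ have at most linear growth and be almost surely continuous at $X$. Suppose that $\mathbb E[X\mid\mathcal Q(X)]=\mathcal Q(X)$ and $\mathbb E(X-\mathcal Q(X))^2\le\theta\sigma^2$. Then some reorderings $x_n$ of $v_n$ satisfy $\|T_\theta x_n-\mathcal Q(x_n)\|\to0$.*

*Proof.* The pair $(X,\mathcal Q(X))$ satisfies (1). Apply Theorem 3.8, and then (F1) to the function $(y-\mathcal Q(x))^2$. ∎

The table lists examples for standard Gaussian $X$. Each error is below θ = 0.85, the setting of [1], so each of these outputs occurs at that setting.

| Compressor reproduced | Output histogram | Squared error |
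|---|---|---|
| Direct Top-k with θ = 0.85 | central part collapsed to zero | ≈ 0.44 |
| $\sqrt{2/\pi}\,\operatorname{sgn}x$ | two atoms | $1-2/\pi\approx0.36$ |
| Three-level Lloyd–Max [8] | three atoms | ≈ 0.19 |
| Eight-level Lloyd–Max [8] | eight atoms | ≈ 0.035 |

### 4.3 Scaling with the Number of Workers

Assumption 3.2 of [1] asks for a bound on

$$
\alpha=\frac{\big\|\sum_{i=1}^p(v^i-T_\theta v^i)\big\|}{\big\|\sum_{i=1}^pv^i\big\|},
$$

where $v^i$ is the gradient of worker $i$. The values measured there lie in $[0,1]$. The assumption can obviously fail when the gradients cancel. The next result shows that α can be large even when they are uncorrelated.

**Corollary 4.4.** *Fix $p$ and $1/2<\theta<1$. Suppose that the joint histogram of $(v_n^1,\dots,v_n^p)$ tends to a centered law with identity covariance. Every common reordering has $\limsup\alpha\le(1+\sqrt p)/2$. Some common reordering has $\alpha\to\sqrt{p+1}/2$.*

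*Proof.* At each frequency, the sum of the dropped coefficients is $\frac12\sum_i(1+\epsilon_i)\hat v^i$ for some signs $\epsilon_i$. By the triangle and Cauchy–Schwarz inequalities, the numerator of α is at most

$$
\tfrac12\Big\|\sum_iv^i\Big\|+\tfrac{\sqrt p}2\Big(\sum_i\|v^i\|^2\Big)^{1/2}.
$$

Both $\|\sum_iv^i\|^2$ and $\sum_i\|v^i\|^2$ tend to $p$. This gives the upper bound.

For the lower bound, take $1/2<\lambda\le\theta$ and put $\rho=(1-\theta)/(1-\lambda)\le1$. Let $\zeta_1,\dots,\zeta_p$ be independent, with

$$
\zeta_i=\begin{cases}\sqrt{(1-\lambda)/\lambda}&\text{with probability }\lambda,\\[2pt]-\sqrt{\lambda/(1-\lambda)}&\text{with probability }1-\lambda.\end{cases}
$$

Let $\Xi=\rho^{-1/2}(\zeta_1,\dots,\zeta_p)$ on an independent event of probability $\rho$, and let $\Xi=0$ otherwise. This vector is centered and has identity covariance. In each coordinate, the negative value has the largest modulus and has probability $1-\theta$.

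Apply Theorem 3.6, and then Lemma 3.7 to each worker. In the limit, each worker keeps exactly its negative values. All workers share the phase $\varphi_n$, so (F1) gives

$$
\alpha^2\to\frac1p\cdot\frac{1-\lambda}{\lambda}\,\mathbb E\big[\operatorname{Bin}(p,\lambda)^2\big]=p\lambda(1-\lambda)+(1-\lambda)^2 .
$$

Let $\lambda\downarrow1/2$ and diagonalize. ∎

With the eight workers and θ = 0.85 of [1], even a joint histogram of independent Gaussians permits $\alpha\to3/2$.

## 5 Related Work

Earlier work falls into two groups: analyses of gradient compression, and constructions of sequences with controlled spectra.

*Gradient compression*: Stich et al. [9] use the worst-case bound θ on the relative squared error of Top-k. Shi et al. [2] improve it to θ² under a shape condition motivated by bell-shaped histograms. Corollary 4.1 rules out a counterpart in the Fourier domain. Alistarh et al. [10] analyze distributed Top-k under an assumption similar to that of [1], and Beznosikov et al. [11] show that averaged Top-k updates can diverge. Corollary 4.4 concerns a single aggregation step, but holds for every centered joint histogram with identity covariance. We know of no earlier characterization of the outputs of Fourier thresholding.

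*Sequences with controlled spectra*: Freedman and Lane [7] show that independent entries give asymptotically Gaussian Fourier coefficients. Lemma 3.1 uses the Walsh form of this fact. Schreiber and Schmitz [12] give an iterative heuristic for matching a histogram and a spectrum together. Kahane [13] constructed ultraflat polynomials with unimodular coefficients, and Balister et al. [14] constructed sign polynomials that are flat up to constant factors.

The closest results are the ultraflat sign polynomials of [3, 4, 5]. They correspond to Theorem 3.6 with $r=1$ and both laws equal to a fair sign. In that case they are stronger than our theorem, since they give uniform bounds on the whole circle. The quadratic spreading, the arc packing and the quadratic sweeps of Section 3.4 are their ideas, and we reprove the versions we need.

Our additions are the arbitrary laws on both sides, the joint control of several signals, and the embedding of Lemma 3.2 that makes this control possible. That embedding draws on Dillon's partial-spread bent functions [15], whose Walsh transforms are evaluated by a similar field computation. It chooses local coordinates by min-wise hashing [16].

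## 6 Conclusion

For a fixed drop ratio and long gradients of finite variance, the three relations in (1) are all that a limiting histogram implies about FFT sparsification. The resulting bounds on error and on histogram distortion are attained for every such histogram.

These examples do not contradict the measurements of [1], which use the natural layout of network tensors. They show that a proof of those measurements must use more than the histogram, for example that layout or a randomized transform. Our construction needs very large lengths and does not prescribe the Fourier phases. It remains open how closely the examples can be approached at the sizes of real networks.

## Appendix

**Lemma A.1.**

*(a) As $|\kappa|\to\infty$, the function $e(\kappa t^2/2)$ on $[0,1)$ is within $o(1)$ in $L^2$ of a trigonometric polynomial with $\lfloor|\kappa|\rfloor$ nonzero coefficients, each of modulus $\lfloor|\kappa|\rfloor^{-1/2}$.*

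*(b) Fix $\beta\in\mathbb R$, $0<|\kappa|\le1/2$ and $M\ge1$, and put $n'=\lfloor n/M\rfloor$. Let $u_n$ equal $e(\beta s+\kappa s^2/(2n'))$ at position $s$ of a block of length $n'$, and vanish elsewhere. Let $I=\{\beta+y\kappa:0<y<1\}\subset\mathbb T$. Then*

$$
\big\|\,|\hat u_n|-(M|\kappa|)^{-1/2}\mathbf 1_{\{\omega/n\in I\}}\big\|\to0 .
$$

*Proof.* Fix $0<\eta<1/2$. Completing the square and using $|\int_{\mathbb R}e(u^2/2)\,du|=1$ gives

$$
\Big|\int_0^1e\big(\lambda(t^2/2-yt)\big)\,dt\Big|=(1+o(1))\,|\lambda|^{-1/2}\qquad(|\lambda|\to\infty), \tag{6}
$$

uniformly for $y\in[\eta,1-\eta]$.

For (a), this is the modulus of the coefficient at the integer $y\kappa$, with $\lambda=\kappa$. These coefficients carry energy $1-2\eta+o(1)$. By Parseval's identity, all others carry $2\eta+o(1)$. Keep the frequencies $\operatorname{sgn}(\kappa)\{1,\dots,\lfloor|\kappa|\rfloor\}$ with their phases, equalize their moduli, and let $\eta\to0$.

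For (b), suppose $\omega/n=\beta+y\kappa$ in $\mathbb T$. Then

$$
|\hat u_n(\omega)|=n^{-1/2}\Big|\sum_{0\le s<n'}e\big(\kappa(s^2/(2n')-ys)\big)\Big| .
$$

The derivative of the phase is monotone and has modulus at most $1/2$. By van der Corput's lemma [17, Lemma 4.8], such a sum differs from the corresponding integral by $O(1)$. Now (6), with $\lambda=\kappa n'$, gives $|\hat u_n(\omega)|\to(M|\kappa|)^{-1/2}$ uniformly for $y\in[\eta,1-\eta]$. These frequencies carry energy $(1-2\eta)/M+o(1)$, out of a total of $1/M+o(1)$. Let $\eta\to0$. ∎

**Proof of Lemma 3.3.** Identify $U$ with $\{\pm1\}^k$. For a large integer $D\ge2$, define $\Psi_0:\mathbb T^{kD}\to U$ by

$$
\Psi_0(t)_i=\prod_{j=1}^D\operatorname{sgn}\cos(2\pi t_{ij}).
$$

This map is uniformly distributed. The square wave has only odd frequencies, and $\pm1$ together carry energy $8/\pi^2$. So the frequencies of $\chi\circ\Psi_0$ are odd on the blocks of coordinates used by $\chi$, and zero elsewhere. In particular, different characters have disjoint spectra.

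The frequencies with no entry $\pm1$ carry energy at most $(1-8/\pi^2)^D$. All the others are primitive. For large $D$, we can therefore truncate $\chi\circ\Psi_0$ with error at most $\delta/2$ to a finite symmetric set $S^0_\chi$ of at least four primitive frequencies, with nonzero coefficients $b_v^0$.

Choose an integer vector $\gamma_0$ orthogonal to none of these frequencies. Let $S^+$ consist of those with $v\cdot\gamma_0>0$. Distinct members of $S^+$ are not parallel. So for each $v\in S^+$ there is a real vector $w_v$ orthogonal to $v$ and to no other member of $S^+$. For a large parameter $N$, put

$$
\rho_v=\prod_{v'\ne v}|v\cdot w_{v'}|,\qquad N_v=N\rho_v\,\frac{v\cdot\gamma_0}{|b_v^0|^2},\qquad C=\frac1N\prod_{v}N_v ,
$$

where products run over $S^+$. Introduce new variables $t'\in[0,1)^{S^+}$, viewed as points of a torus, and define

$$
\Psi(t,t')=\Psi_0\Big(t+\tfrac12\sum_{v\in S^+}N_v\,(t'_v)^2\,w_v\Big).
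$$

For each $t'$ this is a translation in $t$. Hence $\Psi$ is uniformly distributed, and the truncation errors are unchanged.

For $v\in S^+$, the term $e(v\cdot t)$ becomes

$$
e(v\cdot t)\prod_{v'\ne v}e\big(N_{v'}(v\cdot w_{v'})(t'_{v'})^2/2\big).
$$

By Lemma A.1(a), as $N\to\infty$ this is within $o(1)$ of a polynomial with $m_v$ coefficients of modulus $m_v^{-1/2}$, where

$$
m_v=\prod_{v'\ne v}\big\lfloor N_{v'}|v\cdot w_{v'}|\big\rfloor=(1+o(1))\,\frac{C\,|b_v^0|^2}{v\cdot\gamma_0}.
$$

After multiplication by $b_v^0$, each coefficient has squared modulus $(1+o(1))(v\cdot\gamma_0)/C$. Rescale by a factor $1+o(1)$ to make this exact, and use the complex conjugate for $-v$.

The new frequencies have the form $(v,j)$, so they are primitive, and different characters still have disjoint spectra. Take $\gamma=(\gamma_0,0)$ and $N$ large. ∎

**Proof of Lemma 3.4.** We use the Pippenger–Spencer theorem in Kahn's form [18, Theorem 2.4 and the later remark on multi-hypergraphs]. For every $h$ and $\varepsilon>0$ there is $\eta>0$ with the following property. An $h$-uniform multi-hypergraph with degrees at most $\Delta$ and codegrees at most $\eta\Delta$ has a proper edge coloring with at most $(1+\varepsilon)\Delta$ colors. In particular, it has a matching containing at least a fraction $1/((1+\varepsilon)\Delta)$ of its edges.

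Let $S^+=\{v\in S:v\cdot\gamma>0\}$ and $H=\prod_{v\in S^+}\ell_v$. Let $q$ be a large prime, and put $R=Hq$. For large $q$, any two members of $S^+$ are linearly independent modulo $q$. Implied constants below do not depend on $q$.

*Cells and slots.* Divide $\mathbb T$ into $q$ cells $(c/q,(c+1)/q)$. Reflection $t\mapsto-t$ fixes one central cell and pairs up the others. Independently for each pair, give the first cell type $v\in S$ with probability $\ell_v/L$, and give its mirror image type $-v$. The central cell has no type.

For $v\in S^+$, a *$v$-slot* is an open arc between consecutive multiples of $\ell_v/R$. Each slot lies in one cell. The vertices of our hypergraph are the $v$-slots that lie in cells of type $v$, for $v\in S^+$. These arcs are disjoint from one another and from all their mirror images.

*Edges.* A *candidate* is a pair $(\lambda,j)$ with $\lambda\in\{0,\dots,q-1\}^d$ and $0\le j<H$. Put $\beta=H\lambda+j\gamma$. For $v\in S^+$, the integer

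$$
v\cdot\beta=H(v\cdot\lambda)+j\ell_v
$$

is a multiple of $\ell_v$. So the arc of length $\ell_v/R$ starting at $v\cdot\beta/R$ is a $v$-slot. It lies in cell $v\cdot\lambda+\lfloor j\ell_v/H\rfloor \bmod q$. The candidate is an edge if all $|S^+|$ of these slots are vertices.

*Counting.* A given $v$-slot is used by exactly $\ell_vq^{d-1}$ candidates, since it allows $\ell_v$ values of $j$ and then imposes one linear condition on $\lambda$. Prescribing the cells of two different members of $S^+$ leaves at most $Hq^{d-2}$ candidates. Thus all codegrees are $O(q^{d-2})$.

Put $\varpi=\prod_{v\in S^+}(\ell_v/L)$. A candidate is an edge with probability $\varpi$ if its cells are noncentral and belong to distinct mirror pairs. Otherwise it is never an edge, and there are $O(q^{d-1})$ such candidates. So the expected number of edges is $(1-o(1))\varpi Hq^d$.

Conditionally on a $v$-slot being a vertex, its expected degree is at most

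$$
\ell_vq^{d-1}\cdot\frac{\varpi L}{\ell_v}=\varpi Lq^{d-1}=:\Delta .
$$

Changing the types of any other mirror pair changes this degree by $O(q^{d-2})$. By McDiarmid's bounded differences inequality, the degree exceeds $(1+\varepsilon)\Delta$ with probability $e^{-\Omega(q)}$.

There are $O(q)$ slots and at most $Hq^d$ edges. Hence some assignment of types has all degrees at most $(1+\varepsilon)\Delta$ and at least $(1-\varepsilon)\varpi Hq^d$ edges. The coloring theorem gives a matching of size

$$
M\ge\frac{(1-\varepsilon)\varpi Hq^d}{(1+\varepsilon)^2\Delta}=\frac{1-\varepsilon}{(1+\varepsilon)^2}\cdot\frac RL .
$$

Let $\beta_1,\dots,\beta_M$ be the vectors of its edges. The arcs $I_{j,v}$ with $v\in S^+$ are distinct vertices, and the arcs $I_{j,-v}$ are their mirror images. So all the arcs are disjoint, which also gives $ML\le R$. Take $\varepsilon$ small and then $q$ large. ∎
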